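\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\inte}{int}
\allowdisplaybreaks

\title{Wasserstein-2 Generative Networks\\ with Arbitrary Convex Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Korotin et al.\ learn optimal transport maps by minimizing correlations with a cycle-consistency penalty of weight $\lambda$. Their guarantee covers only potentials that are smooth and more than $1/\lambda$-strongly convex. We remove both conditions. Let the source be uniform on a convex body in $\R^D$ and let the \emph{true} potential be $\beta$-strongly convex. We show that a weight of order $D/\beta$ makes the penalty exact over all differentiable convex potentials and all measurable inverse maps with values in the body. The excess loss bounds the squared error of the inverse map linearly. It also bounds that of the forward map, if the true potential is smooth and the map takes values in the convex support of the target. The order $D$ is optimal in all three statements, and both conditions on the true potential are necessary. A version with explicit defect terms covers Gaussian sources and discontinuous optimal maps.
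\end{abstract}

\section{Introduction}

A Wasserstein-2 generative network \cite{W2GN} consists of a convex potential $\psi$, whose gradient should push a distribution $\PP$ to a distribution $\QQ$, and a second map $T$, which should invert $\nabla\psi$. In the dual transport problem one minimizes over $\psi$ and maximizes over $T$. Korotin, Egiazarian, Asadulaev, Safin and Burnaev minimize over both, after adding a \textbf{cycle-consistency} penalty of weight $\lambda$. The danger is that a bad $T$ may lower the objective by more than it pays in penalty.

Their main result \cite[Theorem 4.1]{W2GN} excludes this when $\psi$ is $\beta^\dagger$-strongly convex and $\B^\dagger$-smooth with $\lambda\beta^\dagger>1$. The objective then exceeds its intended optimal value by some $\epsilon\ge0$, and
\begin{equation}\label{old}
\W_2^2(\nabla\psi\circ\PP,\QQ)\le\frac{(\B^\dagger)^2\,\epsilon}{\lambda\beta^\dagger-1}\Big(\frac1{\sqrt{\beta^\dagger}}+\sqrt\lambda\Big)^2,
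\qquad
\W_2^2(T\circ\QQ,\PP)\le\frac{\epsilon}{\beta^\dagger-1/\lambda}.
\end{equation}
These hypotheses concern the output of training. The architectures of \cite{W2GN} guarantee only $\beta^\dagger=10^{-6}$, while the weights used there are at most $35000$. Thus the theorem does not tell us whether a network with small curvature can reach a lower loss than the optimal map.

We answer this question in terms of $\PP$ and $\QQ$. Our \textbf{main contributions} are:
\begin{enumerate}[leftmargin=*]\setlength\itemsep{0em}
\item Proving all three conclusions of \cite[Theorem 4.1]{W2GN}, with the same linear dependence on $\epsilon$, without strong convexity or smoothness of $\psi$ and without monotonicity or bijectivity of $T$. The networks are constrained only through their ranges. The constants depend on the source density and on the optimal potential.
\item Extending the bounds, with explicit defect terms, to unconstrained ranges and to optimal potentials with no regularity. For targets with bounded density and bounded support, the objective can undershoot by at most $O(\lambda^{-2})$.
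\item Showing that, for densities bounded above and below on convex bodies, the three conclusions hold without defects \textbf{if and only if} the optimal map is bi-Lipschitz.
\item Determining the dependence on the dimension. For uniform sources, the threshold for $\lambda$ and both error constants have worst-case order exactly $D$.
\end{enumerate}

\textbf{Structure of the paper.} Section \ref{sec-related} reviews earlier work and Section \ref{sec-prelim} fixes notation. The main theorems are stated in Section \ref{sec-main} and applied in Section \ref{sec-examples}. All proofs are in Appendix \ref{sec-proofs}.

\section{Related Work}\label{sec-related}

One group of results assumes \textbf{regularity of the learned potential}. Besides \cite{W2GN}, it includes the semi-dual estimates of \cite{HR,DNP} and the duality-gap estimate of \cite[Theorem 3.6]{Makkuva}. These bounds are linear in the excess loss, with constants that depend on the curvature of the candidate. Amos \cite{Amos} interprets the cycle term as the residual of the optimality condition for the convex conjugate. For a strongly convex candidate this residual bounds the conjugation error at every point. For a general convex candidate there is no such quadratic bound, and our argument works only after integration.

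A second group assumes \textbf{regularity of the optimal potential}, as we do \cite{Gigli,LN,BM,SM}. There the error of a map is estimated through, among other terms, a distance between its pushforward and the target. That distance is the quantity which a generative guarantee has to control.

A third group requires \textbf{no regularity of the potentials} and obtains H\"older estimates \cite{Berman,DM,Merigot,WW,LM}. The square-root dependence on $\epsilon$ in our Corollary \ref{cor-rough} is the analogue of the coercivity estimates of \cite{Merigot,WW}. These works use exact conjugates, so the bias of a penalty does not arise in them. We know of no earlier exactness result for the objective of \cite{W2GN} that allows $\lambda\beta^\dagger<1$.

Several of our \textbf{tools} are classical. The volume estimate in Lemma \ref{lem-key} is the Jacobian bound behind displacement interpolation and generalized geodesics \cite{McCann,AGS}. Lemma \ref{lem-aubin} is a weighted real version of Aubin's comparison of the $I$ and $J$ functionals \cite{Aubin}, and we claim no novelty for it. Methods from K\"ahler geometry were applied to transport stability in \cite{Berman}, and the second variation that we use appears in \cite[Proposition 2.2]{DM}. Lemma \ref{lem-contact} is the usual sliding-paraboloid argument, see \cite{Savin}.

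\section{Preliminaries}\label{sec-prelim}

We keep the setting of \cite[Theorem 4.1]{W2GN}. The distributions $\PP,\QQ$ on $\R^D$ have densities and finite second moments, and the optimal convex potential $\psi^*:\R^D\to\R$ is finite. It can be chosen finite whenever $\QQ$ has bounded support or $\PP$ has full support. We write $S\circ\mu$ for a pushforward, $\|\cdot\|_\mu$ for the norm of $\mathcal L^2(\mu)$, and $\overline f$ for the convex conjugate. By Brenier's theorem \cite[Theorem 2.12]{Villani}, $\nabla\psi^*\circ\PP=\QQ$, and $T^*=\nabla\overline{\psi^*}$ satisfies $T^*(\nabla\psi^*(x))=x$ for $\PP$-a.e.\ $x$. The cost defining $\W_2^2$ is $\frac12\|x-y\|^2$, so
\begin{equation}\label{coupling}
\W_2^2(S_1\circ\mu,S_2\circ\mu)\le\tfrac12\|S_1-S_2\|_\mu^2 .
\end{equation}

A \textbf{pair} $(\psi,T)$ consists of a differentiable convex function $\psi:\R^D\to\R$ and a Borel map $T:\R^D\to\R^D$ for which the integrals below are finite. It is a \textbf{gradient pair} if $T$ is the gradient of a differentiable convex function, as in \cite{W2GN}. The \textbf{regularized correlations} are
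\[
\Corr(\PP,\QQ\mid\psi,T;\lambda)=\int\psi\,d\PP+\int\big[\ip{T(y)}{y}-\psi(T(y))\big]d\QQ(y)+\frac\lambda2R,
\qquad R=\|\nabla\psi\circ T-\mathrm{id}\|_\QQ^2 .
\]
With $\Corr(\PP,\QQ)=\int\ip{x}{\nabla\psi^*(x)}d\PP(x)$, the \textbf{excess loss} of the pair is
\[
\epsilon=\Corr(\PP,\QQ\mid\psi,T;\lambda)-\Corr(\PP,\QQ).
\]

Some control of the range of $T$ is unavoidable. Take $\psi(x)=\frac{\beta^\dagger}2\|x\|^2$ with $0<\lambda\beta^\dagger<1$, and $T(y)=y+a$. For any $\PP,\QQ$,
\begin{equation}\label{unbounded}
\epsilon=-\tfrac{\beta^\dagger}{2}(1-\lambda\beta^\dagger)\|a\|^2+O(\|a\|)\longrightarrow-\infty\qquad\text{as }\|a\|\to\infty .
\end{equation}

Let $X$ be a convex body, i.e.\ a compact convex set with non-empty interior. We call $\PP$ \textbf{$N$-regular on $X$} if it has a density $p$ that is positive on $X$ and, for some $t\in(0,1)$,
\begin{equation}\label{regular}
p(x)\le N\,t(1-t)^{D+1}\,p\big((1-t)x+ta\big)\qquad\text{for all }x,a\in X .
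\end{equation}
For example, suppose that $e^{-V}\le p\le\kappa e^{-V}$ on $X$, where $V$ is convex with oscillation at most $K$ on $X$. Then \eqref{regular} holds with
\begin{equation}\label{Nvalue}
N=e\kappa(D+2+K).
\end{equation}
Indeed, $p(x)\le\kappa e^{tK}p((1-t)x+ta)$, and for $t=1/(D+2+K)$ we have $e^{tK}(1-t)^{-D-1}\le\exp\frac{(K+D+1)t}{1-t}=e$. Thus every density bounded above and below on $X$ is regular, and the uniform one has $N=e(D+2)$.

We say that $\psi^*$ is $\beta$-strongly convex on $X$ if $\psi^*-\frac\beta2\|\cdot\|^2$ is convex on $X$, and $\B$-smooth on $X$ if $\frac\B2\|\cdot\|^2-\psi^*$ is convex on $X$.

\section{Cycle Consistency as an Exact Penalty}\label{sec-main}

Subsection \ref{sec-approx} contains the error bounds. Subsection \ref{sec-necessary} shows that their hypotheses on the optimal potential are necessary.

\subsection{Approximation Properties}\label{sec-approx}

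\begin{theorem}[Generative Property for Arbitrary Convex Potentials]\label{thm-main}
Let $\PP$ be supported on a convex body $X$ and $N$-regular on it. Let $\psi^*$ be $\beta$-strongly convex on $X$, where $\beta>0$, and let
\[
\lambda\ge 16N/\beta .
\]
Then every pair $(\psi,T)$ with $T(y)\in X$ for $\QQ$-a.e.\ $y$ has the following properties.
\begin{enumerate}[leftmargin=*]
\item \textbf{Correlation Upper Bound.} $\epsilon\ge\frac\lambda8R\ge0$.
\item \textbf{Forward Generative Property.} If, in addition, $\psi^*$ is $\B$-smooth on $X$, the support $Y$ of $\QQ$ is convex, and $\nabla\psi(X)\subset Y$, then
\[
\W_2^2(\nabla\psi\circ\PP,\QQ)\le\tfrac12\|\nabla\psi-\nabla\psi^*\|_\PP^2\le2N\B\,\epsilon .
\]
\item \textbf{Inverse Generative Property.}
\[
\W_2^2(T\circ\QQ,\PP)\le\tfrac12\|T-T^*\|_\QQ^2\le\frac{3N}{\beta}\,\epsilon .
\]
\end{enumerate}
\end{theorem}

Unlike in \eqref{old}, no constant depends on the networks. A single value of $\lambda$ serves every architecture that respects the ranges, including those with flat regions or very large curvature. Items 1 and 3 also allow a discontinuous $\nabla\psi^*$ and a target with separated modes.

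Theorem \ref{thm-main} is a special case of an estimate which assumes nothing about $\psi^*$ or about the ranges. Fix a convex body $X$, a non-empty compact set $Y$ and numbers $\beta,\B>0$. For $x\in X$ put
\[
F(x,z)=\max_{a\in X}\big[\psi^*(x)-\psi^*(a)+\ip z{a-x}\big]\ge0 .
\]
Among the points $x\in X$ at which $y=\nabla\psi^*(x)$ exists, consider the \textbf{contact sets}
\begin{align*}
E&=\big\{x:\ \psi^*(a)\ge\psi^*(x)+\ip y{a-x}+\tfrac\beta2\|a-x\|^2\ \text{ for all }a\in X\big\},\\
E'&=\big\{x:\ y\in Y\ \text{ and }\ F(x,z)\ge\tfrac1{2\B}\|z-y\|^2\ \text{ for all }z\in Y\big\}.
\end{align*}
Write $\rho_X(a)=\max_{b\in X}\|a-b\|$, and define $\rho_Y$ likewise. The \textbf{defects} of a pair are
\begin{align*}
\delta&=\int_{\R^D\setminus E}\rho_X(x)^2\,d\PP(x)+\int_{\{T\notin X\}}\rho_X(T(y))^2\,d\QQ(y),\\
\delta'&=\int_{\R^D\setminus E'}\rho_Y(\nabla\psi^*(x))^2\,d\PP(x)+\int_{\{\nabla\psi\notin Y\}}\rho_Y(\nabla\psi(x))^2\,d\PP(x).
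\end{align*}
In each line the first term does not involve the networks. The second term, which we call the \textbf{leakage}, does not involve $\psi^*$ and can be estimated from samples.

\begin{theorem}[Generative Property with Defects]\label{thm-general}
Let $\PP$ be $N$-regular on $X$, not necessarily supported on it, and let $\lambda\ge16N/\beta$. For any pair $(\psi,T)$ put $\hat\epsilon=\epsilon+\beta\delta/N$. Then:
\begin{enumerate}[leftmargin=*]
\item \textbf{Correlation Upper Bound.} $\hat\epsilon\ge\frac\lambda8R\ge0$.
\item \textbf{Forward Generative Property.} $\W_2^2(\nabla\psi\circ\PP,\QQ)\le\frac12\|\nabla\psi-\nabla\psi^*\|_\PP^2\le2N\B\,\hat\epsilon+\delta'$.
\item \textbf{Inverse Generative Property.} $\W_2^2(T\circ\QQ,\PP)\le\frac12\|T-T^*\|_\QQ^2\le3N\hat\epsilon/\beta$.
\end{enumerate}
\end{theorem}

The idea of the proof is as follows. Suppose that a point $a$ far from $x$ nearly attains the maximum defining $\overline\psi(\nabla\psi^*(x))$. The Fenchel gap of $\psi$ at $x$ may still vanish, because $\psi$ may be affine between $x$ and $a$. However, the curvature of $\psi^*$ forces a gap of order $t\beta\|a-x\|^2$ at the \emph{neighbouring} point $(1-t)x+ta$. For the worst choice of $a$, the passage to this point shrinks volumes by a factor no smaller than $(1-t)^D$. With $t$ of order $1/D$, this gives an averaged substitute for strong convexity of $\psi$, with modulus of order $\beta/D$.

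\subsection{Necessity of the Assumptions}\label{sec-necessary}

\begin{theorem}[Converse to the Generative Property]\label{thm-converse}
Let $\PP,\QQ$ be supported on convex bodies $X,Y$, with densities bounded above and below by positive constants there. Let $\lambda,c>0$, and consider gradient pairs for which $T$ takes values in $X$.
\begin{enumerate}[leftmargin=*]
\item If $\epsilon\ge0$ for all such pairs, then $\psi^*$ is $\frac1\lambda$-strongly convex on $X$.
\item If $\W_2^2(\nabla\psi\circ\PP,\QQ)\le c\,\epsilon$ for all such pairs with $\nabla\psi(X)\subset Y$, then $\psi^*$ is $c$-smooth on $X$.
\end{enumerate}
\end{theorem}

For these distributions, the three conclusions of Theorem \ref{thm-main} therefore hold with some finite weight and constants if and only if $\nabla\psi^*$ is bi-Lipschitz. More precisely, let $\beta\ge0$ be the largest strong convexity modulus of $\psi^*$ on $X$. The least weight $\lambda_*$ for which $\epsilon\ge0$ for all the pairs above satisfies
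\[
1/\beta\le\lambda_*\le16N/\beta .
\]
In particular, if $\beta=0$ then the penalty is biased for every finite weight.

\section{Examples}\label{sec-examples}

\subsection{Uniform Distribution on a Ball}

Let $\PP=\QQ$ be uniform on the unit ball $X=Y$. Theorem \ref{thm-main} applies with $\beta=\B=1$ and $N=e(D+2)$. Each of its three constants is optimal up to a numerical factor.

\begin{proposition}[Sharpness in the Dimension]\label{prop-ball}
Consider gradient pairs for which $\nabla\psi$ and $T$ map the ball into itself.
\begin{enumerate}[leftmargin=*]
\item If $0<\lambda<D+2$, one of these pairs has $\epsilon<0$.
\item For every $\lambda>0$, there is a sequence of these pairs with $\W_2^2(\nabla\psi\circ\PP,\QQ)/\epsilon\to(D+1)/2$, and another with $\W_2^2(T\circ\QQ,\PP)/\epsilon\to(D+1)/2$.
\end{enumerate}
\end{proposition}

\subsection{Gaussian Source}

For Gaussian noise the defects can be made exponentially small at a linear cost in $\lambda$. By Caffarelli's contraction theorem \cite{Caffarelli}, the hypothesis below holds whenever $\QQ$ has density $e^{-U}$ with $\B^{-2}I\preceq\nabla^2U\preceq\beta^{-2}I$.

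\begin{corollary}[Gaussian Source]\label{cor-gauss}
Let $\PP=\mathcal N(0,I_D)$, and let $\psi^*$ be $\beta$-strongly convex and $\B$-smooth on $\R^D$. For $s>0$, let $X$ be the centered ball of radius $\sqrt{2D+4s}$, let $Y=\nabla\psi^*(X)$, and put $N=2e(D+1+s)$. Let $\lambda\ge16N/\beta$. Suppose that the leakages in $\delta$ and $\delta'$ are at most $20e^{-s}$ and $20\B^2e^{-s}$, as they are for $(\psi^*,T^*)$. Then $\epsilon\ge-40\beta e^{-s}/N$, and
\[
\W_2^2(\nabla\psi\circ\PP,\QQ)\le2N\B\,\epsilon+120\B^2e^{-s},\qquad
\W_2^2(T\circ\QQ,\PP)\le\frac{3N}\beta\,\epsilon+120e^{-s}.
\]
\end{corollary}

\subsection{Targets without Regularity}

In the next statement the support of $\QQ$ can have any shape, and nothing is assumed about $\psi^*$.

\begin{corollary}[Bounded Targets]\label{cor-rough}
Let $\PP$ be supported on a convex body $X$, with density bounded above and below by positive constants there. Let $\QQ$ have a bounded density supported in a centered ball $Y$. There is a constant $C=C(\PP,\QQ,Y)$ such that, for every $\lambda>0$ and every pair with $T\in X$ $\QQ$-a.e.\ and $\nabla\psi(X)\subset Y$,
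\[
\epsilon\ge-\frac C{\lambda^2},\qquad
\|\nabla\psi-\nabla\psi^*\|_\PP^2+\|T-T^*\|_\QQ^2\le C\Big(\sqrt{\max(\epsilon,0)}+\frac1\lambda\Big).
\]
\end{corollary}

For comparison, using convexity of $\psi$ pointwise gives only $\epsilon\ge-\operatorname{diam}(X)^2/(2\lambda)$.

\section{Conclusion}

Once the inverse network is confined to the support of a regular source, exactness of the cycle-consistency penalty is decided by the curvature of the optimal potential. The learned potential need only be convex. The price is a factor of the order of the dimension, and it cannot be avoided.

Our hypotheses are not nested with those of \cite{W2GN}, whose theorem needs no regularity of the source and remains useful when $\lambda\beta^\dagger>1$ is enforced. Like that theorem, our results concern the population loss and do not address sampling or optimization. We have not optimized the numerical constants, and we do not know whether the exponents of $\lambda$ in Corollary \ref{cor-rough} are optimal.

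\begin{thebibliography}{99}\small
\bibitem{AGS} L.~Ambrosio, N.~Gigli, G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd ed., Birkh\"auser, 2008.
\bibitem{Amos} B.~Amos. On amortizing convex conjugates for optimal transport. \emph{ICLR}, 2023. arXiv:2210.12153.
\bibitem{Aubin} T.~Aubin. R\'eduction du cas positif de l'\'equation de Monge--Amp\`ere sur les vari\'et\'es k\"ahl\'eriennes compactes \`a la d\'emonstration d'une in\'egalit\'e. \emph{J. Funct. Anal.} 57, 1984.
\bibitem{BM} S.~Balakrishnan, T.~Manole. Stability bounds for smooth optimal transport maps and their statistical implications. arXiv:2502.12326, 2025.
\bibitem{Berman} R.~J.~Berman. Convergence rates for discretized Monge--Amp\`ere equations and quantitative stability of optimal transport. \emph{Found. Comput. Math.} 21, 2021.
\bibitem{Caffarelli} L.~A.~Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214, 2000.
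\bibitem{DM} A.~Delalande, Q.~M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Math. J.} 172, 2023. arXiv:2103.05934.
\bibitem{DNP} V.~Divol, J.~Niles-Weed, A.-A.~Pooladian. Optimal transport map estimation in general function spaces. arXiv:2212.03722, 2022.
\bibitem{EG} L.~C.~Evans, R.~F.~Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{Figalli} A.~Figalli. \emph{The Monge--Amp\`ere Equation and Its Applications}. EMS, 2017.
\bibitem{Gigli} N.~Gigli. On H\"older continuity-in-time of the optimal transport map towards measures along a curve. \emph{Proc. Edinb. Math. Soc.} 54, 2011.
\bibitem{HR} J.-C.~H\"utter, P.~Rigollet. Minimax estimation of smooth optimal transport maps. \emph{Ann. Statist.} 49, 2021.
\bibitem{W2GN} A.~Korotin, V.~Egiazarian, A.~Asadulaev, A.~Safin, E.~Burnaev. Wasserstein-2 generative networks. \emph{ICLR}, 2021. arXiv:1909.13082.
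\bibitem{LM} C.~Letrouit, T.~Manole. Sharp stability of Brenier potentials and its link to Poincar\'e inequalities. arXiv:2610.37659, 2026.
\bibitem{LN} W.~Li, R.~H.~Nochetto. Quantitative stability and error estimates for optimal transport plans. \emph{IMA J. Numer. Anal.} 41, 2021.
\bibitem{Makkuva} A.~V.~Makkuva, A.~Taghvaei, S.~Oh, J.~D.~Lee. Optimal transport mapping via input convex neural networks. \emph{ICML}, 2020.
\bibitem{McCann} R.~J.~McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128, 1997.
\bibitem{Merigot} Q.~M\'erigot. Sharp stability of Brenier maps via quantitative regularity of potentials. hal-05616391, 2026.
\bibitem{Rock} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{Savin} O.~Savin. Small perturbation solutions for elliptic equations. \emph{Comm. Partial Differential Equations} 32, 2007.
\bibitem{SM} A.~Selitskiy, D.~Millard. Stability of the Monge map in semi-dual optimal transport. arXiv:2605.05569, 2026.
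\bibitem{Villani} C.~Villani. \emph{Topics in Optimal Transportation}. AMS, 2003.
\bibitem{WW} S.~Wang, X.~Wang. Quantitative stability of optimal transport via regularization. arXiv:2610.09640, 2026.
\end{thebibliography}

\appendix

\section{Proofs}\label{sec-proofs}

Subsection \ref{app-gap} establishes two properties of the Fenchel gap. Subsection \ref{app-main} uses them to prove Theorems \ref{thm-general} and \ref{thm-main}. The converse is proved in Subsection \ref{app-converse}, and the examples are treated in Subsection \ref{app-examples}.

\subsection{Properties of the Fenchel Gap}\label{app-gap}

We write $|Z|$ for Lebesgue measure and use the following standard facts about finite convex functions.
\begin{itemize}[leftmargin=*]\setlength\itemsep{0em}
\item The gradient exists a.e.\ and is continuous on the set where it exists. Pointwise convergence on an open set implies a.e.\ convergence of the gradients there \cite[Theorems 24.5 and 25.5]{Rock}.
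\item A second-order expansion exists a.e. Its Hessian is the density of the absolutely continuous part of the distributional Hessian, which is a positive semidefinite measure \cite[Chapter 6]{EG}.
\item Monge--Amp\`ere measures are superadditive \cite[Lemma 2.9]{Figalli}. In particular, for convex $\Phi_0,\Phi_1$ on $\R^D$, Borel $Z$ and $t\in(0,1)$,
\begin{equation}\label{MA}
\big|\partial\big((1-t)\Phi_0+t\Phi_1\big)(Z)\big|\ge(1-t)^D\,|\partial\Phi_0(Z)| .
\end{equation}
\end{itemize}

For a continuous function $f$ on a convex body $X$, define the \textbf{restricted conjugate}
\[
f^X(y)=\max_{a\in X}\big[\ip ya-f(a)\big].
\]
It is convex and Lipschitz, and its subdifferential is the convex hull of the maximizers. It differs by a bounded function from the support function $\sigma_X$ of $X$. If $f$ is convex, the conjugate of $f^X$ equals $f$ on $X$.

We will also use \textbf{Gaussian smoothing}. The convolution of $f^X$ with $\mathcal N(0,\eta^2I)$ is smooth and tends to $f^X$ uniformly on $\R^D$ as $\eta\to0$. Its Hessian is positive definite everywhere. Otherwise $f^X$ would be affine along all lines of some direction, which is impossible since $f^X-\sigma_X$ is bounded and $X$ has interior points. Moreover, if a smooth $\phi$ has positive definite Hessian and $\phi-\sigma_X$ is bounded, then $\nabla\phi$ is a diffeomorphism of $\R^D$ onto $\inte X$. Indeed, it is an injective local diffeomorphism with values in $X$, and $\phi-\ip x\cdot$ attains its minimum for each $x\in\inte X$.

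For the rest of this subsection, $\PP$ satisfies \eqref{regular} and $\psi$ is a differentiable convex function. Whenever $y=\nabla\psi^*(x)$ exists, put
\[
H(x,a)=\psi(x)-\psi(a)+\ip y{a-x}.
\]
The \textbf{Fenchel gap} at $x\in X$ and its integral are
\[
G(x)=\max_{a\in X}H(x,a)=\psi(x)+\psi^X(y)-\ip xy\ge0,\qquad\Delta=\int_XG\,d\PP<\infty .
\]
The next lemma is the main step. It shows that, on average, no near-maximizer of $H(x,\cdot)$ is far from $x$.

\begin{lemma}[Localization of near-maximizers]\label{lem-key}
Let $\gamma=\beta/(2N)$. For $x\in E$ put
\[
m(x)=\max_{a\in X}\big[H(x,a)+\gamma\|a-x\|^2\big]-G(x)\ge0 .
\]
Then $\int_Em\,d\PP\le\Delta$.
\end{lemma}

\begin{proof}
Put $\theta=Nt(1-t)$. Taking $a=x$ in \eqref{regular} shows that $\theta\ge1$. Hence $N\ge4$ and $2\gamma<\beta$.

\smallskip\noindent\underline{\textbf{Part 1. A Volume Estimate.}}
Define
\[
\pi(x)=\nabla\psi^*(x)-2\gamma x,\qquad\Phi_0=(\psi^*-\gamma\|\cdot\|^2)^X,\qquad\Phi_1=(\psi-\gamma\|\cdot\|^2)^X .
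\]
Let $x\in E$. Up to a term independent of $a$, the function maximized in $\Phi_0(\pi(x))$ is
\[
\gamma\|a-x\|^2-\big[\psi^*(a)-\psi^*(x)-\ip y{a-x}\big].
\]
Its only maximizer is $a=x$, so $\nabla\Phi_0(\pi(x))=x$. In the same way, the function maximized in $\Phi_1(\pi(x))$ is $H(x,a)+\gamma\|a-x\|^2$, up to a term independent of $a$.

Adding the inequalities that define $E$ at two points $x,x'\in E$ gives
\[
\ip{\pi(x)-\pi(x')}{x-x'}\ge(\beta-2\gamma)\|x-x'\|^2 .
\]
Thus $\pi|_E$ has a Lipschitz inverse, and preimages of null sets are null. After removing a null set from $E$, we may assume that $\Phi_1$ is differentiable on $\pi(E)$. The maximizer in the definition of $m(x)$ is then $a(x)=\nabla\Phi_1(\pi(x))$. Put
\[
w(x)=(1-t)x+t\,a(x)=\nabla\big((1-t)\Phi_0+t\Phi_1\big)(\pi(x))\in X .
\]
For compact $L\subset E$, the set $\pi(L)$ is compact, and \eqref{MA} with $Z=\pi(L)$ reads $|w(L)|\ge(1-t)^D|L|$. By inner regularity,
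\begin{equation}\label{volume}
|\{x\in E:w(x)\in A\}|\le(1-t)^{-D}|A|\qquad\text{for every Borel set }A .
\end{equation}
In particular, $\psi^*$ is differentiable at $w(x)$ for a.e.\ $x\in E$. Combining \eqref{regular} and \eqref{volume},
\begin{equation}\label{transfer}
\int_EG(w(x))\,p(x)\,dx\le\theta(1-t)^D\int_E(Gp)(w(x))\,dx\le\theta\Delta .
\end{equation}

\noindent\underline{\textbf{Part 2. The Gap at the Neighbouring Point.}}
Fix $x\in E$ such that $\psi^*$ is differentiable at $w=w(x)$, and write $a=a(x)$. By the definition of $H$,
\[
G(w)\ge H(w,a)=\big[H(x,a)-H(x,w)\big]+\ip{\nabla\psi^*(w)-y}{a-w}.
\]
The bracket is at least $H(x,a)-G(x)=m(x)-\gamma\|a-x\|^2$. For the last term we use $a-w=\frac{1-t}t(w-x)$, convexity of $\psi^*$, and $x\in E$:
\[
\ip{\nabla\psi^*(w)-y}{a-w}\ge\frac{1-t}t\big[\psi^*(w)-\psi^*(x)-\ip y{w-x}\big]\ge\frac\beta2t(1-t)\|a-x\|^2=\theta\gamma\|a-x\|^2 .
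\]
Since $H(x,a)\le G(x)$, we also have $m(x)\le\gamma\|a-x\|^2$. Therefore
\[
G(w)\ge m(x)+(\theta-1)\gamma\|a-x\|^2\ge\theta\,m(x).
\]
Integrating over $E$ and applying \eqref{transfer} proves the lemma.
\end{proof}

\begin{lemma}[Comparison of the two Fenchel gaps]\label{lem-aubin}
$\int_XF(x,\nabla\psi(x))\,d\PP(x)\le N\Delta$.
\end{lemma}

\begin{proof}
Write $\psi_0=\psi^*$, $\psi_1=\psi$, $f_i=\psi_i^X$ and $g=f_1-f_0$. The function $g$ is bounded. Since $f_i(\nabla\psi_i(x))=\ip x{\nabla\psi_i(x)}-\psi_i(x)$ for a.e.\ $x\in X$, the claim is
\begin{equation}\label{aubin}
\int_X\big[\psi_0-\psi_1-g(\nabla\psi_1)\big]d\PP\le N\int_X\big[\psi_1-\psi_0+g(\nabla\psi_0)\big]d\PP .
\end{equation}
Replace $f_0,f_1$ by their Gaussian smoothings, and $\psi_0,\psi_1$ by the conjugates of these. As $\eta\to0$, the new $g$ converges uniformly on $\R^D$, the new $\psi_i$ converge uniformly on $X$, and their gradients converge a.e. By bounded convergence, it suffices to prove \eqref{aubin} for the smoothed functions.

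For $s\in[0,1]$ let $f_s=f_0+sg$ and $\psi_s=\overline{f_s}$. The map $\nabla f_s:\R^D\to\inte X$ is a diffeomorphism. Fix $x\in\inte X$ and let $z_s=\nabla\psi_s(x)$. Differentiating $\nabla f_s(z_s)=x$ and $\psi_s(x)=\ip x{z_s}-f_s(z_s)$ gives
\[
\partial_s\psi_s(x)=-g(z_s),\qquad\partial_s^2\psi_s(x)=\ip{(\nabla^2f_s)^{-1}\nabla g}{\nabla g}(z_s)\ge0 .
\]
Let $J(s)=\int_X\partial_s^2\psi_s\,d\PP$. By Taylor's formula and Tonelli's theorem, the integral on the left of \eqref{aubin} is $\int_0^1sJ(s)\,ds$, and the integral on the right is $\int_0^1(1-s)J(s)\,ds$. The substitution $x=\nabla f_s(z)$ yields
\[
J(s)=\int_{\R^D}\ip{\cof(\nabla^2f_s)\nabla g}{\nabla g}\;p(\nabla f_s)\,dz,\qquad\text{where }\cof M=(\det M)M^{-1}.
\]
For a unit vector $\zeta$, the number $\ip{(\cof M)\zeta}\zeta$ is the determinant of the quadratic form $M$ restricted to $\zeta^\perp$. It is therefore monotone in $M\succ0$ and homogeneous of degree $D-1$. Since $f_{(1-t)s}=(1-t)f_s+tf_0$, this fact and \eqref{regular} give
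\[
J(s)\le(1-t)^{1-D}\cdot Nt(1-t)^{D+1}\,J((1-t)s)=Nt(1-t)^2J((1-t)s).
\]
Consequently,
\[
\int_0^1sJ(s)\,ds\le\int_0^1J(s)\,ds\le Nt\int_0^{1-t}J(s)\,ds\le N\int_0^1(1-s)J(s)\,ds.\qedhere
\]
\end{proof}

\subsection{Proofs of the Main Theorems}\label{app-main}

\begin{proof}[Proof of Theorem \ref{thm-general}]
We may assume $\delta<\infty$. The inequalities between $\W_2^2$ and the $\mathcal L^2$ errors follow from \eqref{coupling}. Keep $\gamma=\beta/(2N)$, so that $\lambda\gamma\ge8$. With $y=\nabla\psi^*(x)$, define the following functions of $x$:
\[
u=\nabla\psi(T(y))-y,\qquad v=T(y)-x,\qquad j=H(x,T(y)),\qquad\omega=\|u\|/\sqrt\gamma .
\]
Since $\nabla\psi^*\circ\PP=\QQ$, we have
\begin{equation}\label{identities}
R=\gamma\|\omega\|_\PP^2,\qquad\|v\|_\PP=\|T-T^*\|_\QQ,\qquad\epsilon=\int j\,d\PP+\frac{\lambda\gamma}2\|\omega\|_\PP^2 .
\end{equation}
For $x\in X$, let $\hat a$ be any maximizer of $H(x,\cdot)$ on $X$. For $x\notin X$, put $\hat a=x$ and $G(x)=0$. In both cases $G(x)=H(x,\hat a)$. Convexity gives $\psi(\hat a)\ge\psi(T(y))+\ip{y+u}{\hat a-T(y)}$. Hence the conjugation error $q=G-j$ satisfies
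\begin{equation}\label{conj}
q\le\|u\|\,\|T(y)-\hat a\| .
\end{equation}

\noindent\underline{\textbf{Part 1. Pointwise Bounds.}}
Call $x$ \emph{good} if $x\in E$ and $T(y)\in X$. Put $M=m(x)$ at good points. At all other points put
\[
M=\gamma r^2,\qquad r=\rho_X(x)\mathbf 1_{\{x\notin E\}}+\rho_X(T(y))\mathbf 1_{\{T(y)\notin X\}} .
\]
We claim that, $\PP$-a.e.,
\begin{equation}\label{pointwise}
\sqrt\gamma\,\|v\|\le\sqrt M+\omega,\qquad q\le2\omega\sqrt M+\omega^2 .
\end{equation}

Let $x$ be good. Then $q\ge0$. Testing the definition of $m$ with $a=T(y)$ and with $a=\hat a$ gives
\[
\gamma\|v\|^2\le M+q,\qquad\gamma\|\hat a-x\|^2\le M .
\]
By \eqref{conj} and the triangle inequality, $q\le\omega(\sqrt{M+q}+\sqrt M)$. As $q=(\sqrt{M+q})^2-(\sqrt M)^2$, we get $\sqrt{M+q}\le\sqrt M+\omega$. This implies both inequalities in \eqref{pointwise}.

Let $x$ not be good. Then $\|v\|\le r$. If only one indicator in $r$ is nonzero, this holds because the other point lies in $X$. If both are nonzero, it follows from the triangle inequality through a point of $X$. Also $\|T(y)-\hat a\|\le2r$. Indeed, this distance equals $\|v\|$ if $x\notin X$; it is at most $\rho_X(T(y))$ if $x\in X$ and $T(y)\notin X$; and it is at most $2\rho_X(x)$ if $x\in X\setminus E$ and $T(y)\in X$. Now \eqref{conj} gives \eqref{pointwise}.

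\smallskip\noindent\underline{\textbf{Part 2. Upper Bound on Correlations.}}
Put $S=\Delta+2\gamma\delta$. Lemma \ref{lem-key} and $\int r^2d\PP\le2\delta$ show that $\int M\,d\PP\le S$. By \eqref{pointwise}, $q\le M/2+3\omega^2$. Using \eqref{identities},
\[
S-2\gamma\delta=\Delta=\int(j+q)\,d\PP\le\epsilon-\Big(\frac{\lambda\gamma}2-3\Big)\|\omega\|_\PP^2+\frac S2 .
\]
We have $\frac{\lambda\gamma}2-3\ge\frac{\lambda\gamma}8$ and $\epsilon+2\gamma\delta=\hat\epsilon$. Since $S$ is finite,
\begin{equation}\label{master}
\frac S2+\frac{\lambda\gamma}8\|\omega\|_\PP^2\le\hat\epsilon .
\end{equation}
In particular, $\hat\epsilon\ge\frac\lambda8R$.

\smallskip\noindent\underline{\textbf{Part 3. Inverse Generative Property.}}
By \eqref{pointwise}, the Cauchy--Schwarz inequality, $\lambda\gamma\ge8$ and \eqref{master},
\[
\gamma\|v\|_\PP^2\le\big(\sqrt S+\|\omega\|_\PP\big)^2\le3\Big(\frac S2+\|\omega\|_\PP^2\Big)\le3\hat\epsilon .
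\]
Dividing by $2\gamma=\beta/N$ gives item 3.

\smallskip\noindent\underline{\textbf{Part 4. Forward Generative Property.}}
If $x\in E'$ and $\nabla\psi(x)\in Y$, then $\frac12\|\nabla\psi(x)-y\|^2\le\B F(x,\nabla\psi(x))$. At all other points, the argument used for $\|v\|\le r$ gives
\[
\|\nabla\psi(x)-y\|\le\rho_Y(y)\mathbf 1_{\{x\notin E'\}}+\rho_Y(\nabla\psi(x))\mathbf 1_{\{\nabla\psi(x)\notin Y\}} .
\]
We integrate, recall that $F\ge0$ on $X$, and apply Lemma \ref{lem-aubin}:
\[
\tfrac12\|\nabla\psi-\nabla\psi^*\|_\PP^2\le N\B\Delta+\delta' .
\]
Finally, $\Delta\le S\le2\hat\epsilon$ by \eqref{master}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Strong convexity gives $\PP(E)=1$, so $\delta=0$. Items 1 and 3 follow from Theorem \ref{thm-general}. For item 2 it remains to show that $\PP(E')=1$.

On $\inte X$ we have $0\preceq\nabla^2\psi^*\preceq\B I$. For a smooth function with this property, the difference of the gradients at $x$ and $x'$ is $A(x-x')$ with $0\preceq A\preceq\B I$. By mollification,
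\begin{equation}\label{cocoercive}
\ip{\nabla\psi^*(x)-\nabla\psi^*(x')}{x-x'}\ge\tfrac1\B\|\nabla\psi^*(x)-\nabla\psi^*(x')\|^2 .
\end{equation}
The gradient extends continuously from $\inte X$ to $X$. The extension satisfies \eqref{cocoercive} and maps $X$ onto $Y$. Let $f=(\psi^*)^X$, $x\in\inte X$, $y=\nabla\psi^*(x)$ and $z\in Y$. As $Y$ is convex, each point $y+s(z-y)$ with $s\in[0,1]$ is the image of some $x_s\in X$, and $x_s$ is a subgradient of $f$ at that point. By \eqref{cocoercive},
\[
F(x,z)=f(z)-f(y)-\ip x{z-y}=\int_0^1\ip{x_s-x}{z-y}\,ds\ge\frac{\|z-y\|^2}{2\B}.
\]
Hence $\inte X\subset E'$ and $\delta'=0$.
\end{proof}

\subsection{Proof of the Converse}\label{app-converse}

Both parts of Theorem \ref{thm-converse} rest on one perturbation. Let $\mu$ be a distribution on a convex body $\Omega$ with density bounded above and below. Let $f:\R^D\to\R$ be convex, and assume that $\nu=\nabla f\circ\mu$ has a density. For $h\in C_c^\infty(\inte\Omega)$ define
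\[
\phi_s=(f+sh)^\Omega,\qquad k(s)=\int(f+sh)\,d\mu+\int\phi_s\,d\nu-\int\ip x{\nabla f(x)}\,d\mu(x).
\]
For each $s$, the maximizer defining $\phi_s(y)$ is unique for $\nu$-a.e.\ $y$. By the envelope theorem and dominated convergence, the convex function $k$ is differentiable, with
\begin{equation}\label{kprime}
k'(s)=\int h\,d\mu-\int h(\nabla\phi_s)\,d\nu .
\end{equation}
Since $\nabla\phi_0(\nabla f(x))=x$ for $\mu$-a.e.\ $x$, we have $k(0)=k'(0)=0$.

\begin{lemma}[Second variation]\label{lem-second}
Let $c>0$. If $\limsup_{s\downarrow0}2k(s)/s^2\le c\|\nabla h\|_\mu^2$ for every $h\in C_c^\infty(\inte\Omega)$, then $f$ is $\frac1c$-strongly convex on $\Omega$.
\end{lemma}

\begin{proof}
We can write
\[
k(s)=\int\max_{a\in\Omega}\Big[s\big(h(x)-h(a)\big)-\big(f(a)-f(x)-\ip{\nabla f(x)}{a-x}\big)\Big]d\mu(x),
\]
and the integrand is non-negative. Let $A(x)$ be the a.e.\ defined Hessian of $f$, which is locally integrable. Testing with $a=x-cs\nabla h(x)$ and applying Fatou's lemma,
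\[
\liminf_{s\downarrow0}\frac{2k(s)}{s^2}\ge2c\|\nabla h\|_\mu^2-c^2\int\ip{A\nabla h}{\nabla h}\,d\mu .
\]
Thus $\int\ip{(cA-I)\nabla h}{\nabla h}\,d\mu\ge0$ for all $h$. Take $\chi\in C_c^\infty(\inte\Omega)$ and a unit vector $\zeta$. Add the inequalities for $h=\frac1n\chi\cos(n\ip\zeta x)$ and $h=\frac1n\chi\sin(n\ip\zeta x)$. The two matrices $\nabla h\otimes\nabla h$ sum to $\chi^2\zeta\otimes\zeta+n^{-2}\nabla\chi\otimes\nabla\chi$. Letting $n\to\infty$ gives $\int\chi^2\ip{(cA-I)\zeta}\zeta\,d\mu\ge0$. Hence $A\succeq I/c$ a.e.\ on $\Omega$. The singular part of the distributional Hessian is positive semidefinite, so the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-converse}]
\underline{\textbf{Part 1. Strong Convexity.}}
Take $(\mu,\nu,\Omega,f)=(\PP,\QQ,X,\psi^*)$, and fix $h$ and $s\in(0,1]$. Translate so that $0\in\inte X$, and let $\mathsf g$ be the gauge of $X$. Choose $\ell$ so that $\ip y\cdot-\psi^*-sh$ is $\ell$-Lipschitz on $X$ for all $y\in Y$, and put $L=1+\ell\max_{a\in X}\|a\|$. Let $\psi_n$ be a mollification of the convex function
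\[
\psi^*+L\max\big(\mathsf g-1+\tfrac1n,\,0\big)
\]
that differs from it by at most $\frac1{3n}$ on $X$. Then $\psi_n\to\psi^*$ uniformly on $X$.

For $y\in Y$, moving a boundary point $a$ of $X$ to $(1-\frac1n)a$ increases $\ip y\cdot-\psi_n-sh$ by at least $\frac1{3n}$. Its maximizers over $X$ are therefore interior. Hence $T_n=\nabla(\psi_n+sh)^X$ satisfies
\[
\nabla\psi_n(T_n(y))-y=-s\nabla h(T_n(y))\qquad\text{for }\QQ\text{-a.e.\ }y .
\]
The hypothesis applies to $\psi_n$ together with the gradient of any Gaussian smoothing of $(\psi_n+sh)^X$. By bounded convergence, $(\psi_n,T_n)$ also has $\epsilon\ge0$. As $n\to\infty$, we have $T_n\to\nabla\phi_s$ a.e. In view of \eqref{kprime}, the limit of the inequality $\epsilon\ge0$ is
\[
k(s)-sk'(s)+\frac\lambda2s^2\|\nabla h(\nabla\phi_s)\|_\QQ^2\ge0 .
\]
Equivalently, $(k(s)/s)'\le\frac\lambda2\|\nabla h(\nabla\phi_s)\|_\QQ^2$. As $s\to0$, the right-hand side tends to $\frac\lambda2\|\nabla h\|_\PP^2$ and $k(s)/s\to0$. Integration gives the hypothesis of Lemma \ref{lem-second} with $c=\lambda$.

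\smallskip\noindent\underline{\textbf{Part 2. Smoothness.}}
Now take $(\mu,\nu,\Omega,f)=(\QQ,\PP,Y,(\psi^*)^X)$, so that $\phi_s=(f+sh)^Y$. Put $g=\phi_s^X$. The definitions give $g\le f+sh$ on $Y$. Hence $g^Y\ge\phi_s$, while $g^Y\le\phi_s$ on $X$ by the definition of $g$. Thus $g^Y=\phi_s$ on $X$.

Let $g_\eta$ be the Gaussian smoothing of $g$, and consider $\psi=g_\eta^Y$ and $T=\nabla g_\eta$. Since $g_\eta$ is strictly convex, $\psi$ is differentiable, and $\nabla\psi(T(y))=y$ for $y\in Y$. The maps $\nabla\psi$ and $T$ take values in $Y$ and $X$ respectively. The excess loss of this gradient pair is
\[
\int g_\eta^Y\,d\PP+\int g_\eta\,d\QQ-\Corr(\PP,\QQ),
\]
and its limit as $\eta\to0$ is at most $k(s)$. Also $\nabla g_\eta^Y\to\nabla\phi_s$ a.e.\ on $X$. The hypothesis therefore gives
\[
d_s^2:=2\W_2^2(\nabla\phi_s\circ\PP,\QQ)\le2c\,k(s).
\]
Expanding $h$ along an optimal coupling in \eqref{kprime}, we obtain, as $s\downarrow0$,
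\[
k'(s)\le\|\nabla h\|_\QQ\,d_s+O(d_s^2)\le\big(\|\nabla h\|_\QQ+o(1)\big)\sqrt{2c\,k(s)} .
\]
Integration yields $2k(s)\le cs^2(\|\nabla h\|_\QQ^2+o(1))$. By Lemma \ref{lem-second}, $f$ is $\frac1c$-strongly convex on $Y$. For a.e.\ $x\in X$ we have $\nabla\psi^*(x)\in Y$ and $x\in\partial f(\nabla\psi^*(x))$. So $\nabla\psi^*$ is $c$-Lipschitz on a subset of $X$ of full measure, which proves item 2.
\end{proof}

\subsection{Proofs for the Examples}\label{app-examples}

\begin{proof}[Proof of Proposition \ref{prop-ball}]
Under $\PP$, the radius $\|x\|$ has mean $b=\frac D{D+1}$, second moment $\frac D{D+2}=\Corr(\PP,\QQ)$, and variance $\sigma^2=\frac{b^2}{D(D+2)}$.

For item 1 we may assume $\lambda\ge1$, since $\epsilon$ is non-decreasing in $\lambda$. Put $\alpha=b(1-\frac1\lambda)\in[0,1)$. For small $\eta>0$ take
\[
\psi(x)=\alpha\sqrt{\|x\|^2+\eta^4},\qquad T(y)=\nabla\big(\eta\sqrt{\|y\|^2+\eta^2}\big).
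\]
As $\eta\to0$, we have $T(y)\to0$ and $\nabla\psi(T(y))\to\alpha y/\|y\|$ for $y\ne0$. By bounded convergence,
\[
\epsilon\to\alpha b-(b^2+\sigma^2)+\frac\lambda2\big[(\alpha-b)^2+\sigma^2\big]=\frac{\sigma^2}{2\lambda}(\lambda+D)(\lambda-D-2)<0 .
\]

For item 2 take $\psi_n(x)=\frac{\|x\|^{n+1}}{n+1}$ and $T_n=\nabla\overline{\psi_n}$, where $\overline{\psi_n}(y)=\frac n{n+1}\|y\|^{1+1/n}$. Here $R=0$, and
\[
\epsilon\to\frac D{D+1}-\frac D{D+2}=\frac D{(D+1)(D+2)} .
\]
Since $\nabla\psi_n\to0$ in the open ball, $\W_2^2(\nabla\psi_n\circ\PP,\QQ)\to\frac D{2(D+2)}$. The ratio tends to $\frac{D+1}2$. Exchanging $\psi_n$ and $\overline{\psi_n}$ gives the second sequence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-gauss}]
Formula \eqref{Nvalue} with $\kappa=1$ and $K=D+2s$ gives the stated $N$. Clearly $E=X$. If $x\in X$ and $z=\nabla\psi^*(a)$ with $a\in X$, then smoothness on all of $\R^D$ gives
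\[
F(x,z)=\psi^*(x)-\psi^*(a)-\ip z{x-a}\ge\tfrac1{2\B}\|z-\nabla\psi^*(x)\|^2 .
\]
So $E'=X$. Outside $X$ we have $\rho_X(x)\le2\|x\|$ and $\rho_Y(\nabla\psi^*(x))\le2\B\|x\|$. Moreover,
\[
4\int_{\R^D\setminus X}\|x\|^2d\PP\le4e^{-D/2-s}\int\|x\|^2e^{\|x\|^2/4}d\PP=8D(2/e)^{D/2}e^{-s}\le20e^{-s}.
\]
This bounds the first terms of $\delta$ and $\delta'$, which coincide with the leakages of $(\psi^*,T^*)$. Hence $\delta\le40e^{-s}$ and $\delta'\le40\B^2e^{-s}$. Apply Theorem \ref{thm-general} and use $\beta\le\B$.
\end{proof}

\begin{lemma}[Size of contact sets]\label{lem-contact}
Let $f:\R^D\to\R$ be convex and $\ell$-Lipschitz, and let $\beta>0$. Let $Z$ be the set of points $z$ at which $f$ is differentiable and
\[
f(z')\le f(z)+\ip{\nabla f(z)}{z'-z}+\tfrac1{2\beta}\|z'-z\|^2\qquad\text{for all }z' .
\]
Then the centered balls $B_r$ satisfy $|B_r\setminus Z|\le|B_{r+\beta\ell}|-|B_r|$. Moreover, for $z\in Z$ and all $a$,
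\begin{equation}\label{contact}
\overline f(a)\ge\overline f(\nabla f(z))+\ip z{a-\nabla f(z)}+\tfrac\beta2\|a-\nabla f(z)\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Conjugating the inequality that defines $Z$ gives \eqref{contact}. Adding \eqref{contact} at two points $z,z'\in Z$ gives $\ip{z-z'}{\nabla f(z)-\nabla f(z')}\ge\beta\|\nabla f(z)-\nabla f(z')\|^2$. Hence $z\mapsto z-\beta\nabla f(z)$ is $1$-Lipschitz on the closed set $Z$. For $b\in B_r$, any maximizer $z$ of $f-\frac1{2\beta}\|\cdot-b\|^2$ lies in $Z$ and satisfies $z-\beta\nabla f(z)=b$, so $z\in B_{r+\beta\ell}$. A $1$-Lipschitz map does not increase volume. Thus $|Z\cap B_{r+\beta\ell}|\ge|B_r|$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-rough}]
The letter $C$ denotes constants depending only on $\PP,\QQ,Y$. By \eqref{Nvalue}, $\PP$ is $N$-regular on $X$ with $N\le C$. Both leakages vanish. We claim that for every $\beta>0$, with $\B=1/\beta$,
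\begin{equation}\label{defects}
\delta+\delta'\le C\beta .
\end{equation}
The integrands of the defects are bounded. So it suffices to consider $\beta\le1$ and to bound $\PP(X\setminus E)$ and $\PP(X\setminus E')$ by $C\beta$.

Apply Lemma \ref{lem-contact} to $f=(\psi^*)^X$. If $x\in X$ and $y=\nabla\psi^*(x)\in Z$, then $x=\nabla f(y)$, and \eqref{contact} shows that $x\in E$. Thus $\PP(X\setminus E)\le\QQ(Y\setminus Z)\le C\beta$.

Next apply the lemma to $((\psi^*)^X)^Y$, which is Lipschitz, has subgradients in $Y$, and equals $\psi^*$ on $X$. Let $x\in X$ lie in its contact set, at distance more than $\beta\operatorname{diam}Y$ from the boundary of $X$. For $z\in Y$, the point $a=x+\beta(z-y)$ lies in $X$. Testing $F$ with it gives
\[
F(x,z)\ge\ip{z-y}{a-x}-\tfrac1{2\beta}\|a-x\|^2=\tfrac\beta2\|z-y\|^2 .
\]
So $x\in E'$. The remaining points of $X$ have $\PP$-measure at most $C\beta$. This proves \eqref{defects}.

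Item 1 of Theorem \ref{thm-general} with $\beta=16N/\lambda$ now gives $\epsilon\ge-C\lambda^{-2}$. Finally, choose $\beta=16N/\lambda+\sqrt{\max(\epsilon,0)}$ and $\B=1/\beta$. Then $\hat\epsilon\le C\beta^2$, and items 2 and 3 bound both squared errors by $C\beta$.
\end{proof}

\end{document}
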